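# Regret versus Weak Regret for Self-Play in Deterministic Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai and Jin (2020) gave a self-play algorithm, VI-ULCB, whose regret depends on the product $AB$ of the players' action counts. They obtained a dependence on $A+B$ in simultaneous games only for a weaker notion of regret, and asked about the gap between the two notions. We show that in deterministic games both the product and the gap are real. Once the number of episodes $K$ exceeds a fixed polynomial in the size of the game, every algorithm has regret $\Omega(H^2S\min\{\sqrt{AB(A+B)\log K},\,AB\})$, even with correlated policies. VI-ULCB has regret $O(H^2SAB)$ in these games, so its long-run regret is optimal up to a constant. For one-step games we give an algorithm with regret $\tilde O(S\sqrt{AB(A+B)}\log K)$, and another whose weak regret is $\tilde O(\sqrt{AB(A+B)})$ with no dependence on $K$. For $n\times n$ games, the best high-probability bounds that hold for every $K$ are therefore $\Theta(n^2)$ for regret and $\tilde\Theta(n^{3/2})$ for weak regret.

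## 1 Introduction

We consider self-play in two-player zero-sum Markov games with horizon $H$, $S$ states per step, and $A$ and $B$ actions. A learner controls both players for $K$ episodes. Its *regret* compares the policies of each episode with their own best responses. Its *weak regret* compares them with one fixed pair of responses.

Bai and Jin (2020) proved regret $\tilde O(\sqrt{H^3S^2ABT})$ for VI-ULCB, where $T=HK$. Their lower bound $\Omega(\sqrt{H^2S(A+B)T})$ comes from single-agent problems. For one-step games they also proved weak regret $\tilde O(\sqrt{S(A+B)T})$. They left open the optimal dependence on the action counts, and whether the two notions of regret differ.

Rewards in their model are deterministic, with noisy rewards treated as an extension. Their leading example, Go, has deterministic transitions too, and in a one-step game transitions play no role. We study these *deterministic* games. The single-agent $\sqrt T$ lower bound relies on noise and says nothing about them. The rates turn out to be governed by
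$$\rho:=\sqrt{AB(A+B)}.$$

**Table 1.** Bounds for deterministic games at constant confidence. The one-step rows have a fixed initial state.

| Setting | Criterion | Upper bound | Lower bound |
|---|---|---|---|
| Horizon $H$ | Regret, worst $K$ | $O(H^2SAB)$ (Prop. 2) | $\Omega(H^2SAB)$ (Thm. 1) |
| One step | Regret, $K\ge(AB)^2$ | $\tilde O(\rho\log K)$ (Thm. 3) | $\Omega(\min\{\rho\sqrt{\log K},AB\})$ (Thm. 1) |
| One step | Weak regret, worst $K$ | $\tilde O(\rho)$ (Thm. 4) | $\Omega(\rho)$ (Cor. 5) |

**Our contribution.**

- We show that the long-run regret of VI-ULCB in deterministic games is optimal in all of $H,S,A,B$. To our knowledge, this is the first lower bound on self-play regret that scales with $AB$.
- In one-step games, we show that regret is $\tilde\Theta(\rho)$ for all sufficiently large polynomial $K$. It reaches $AB$ only after exponentially many episodes.
- We separate regret from weak regret by a factor $\sqrt{\min\{A,B\}}$, up to logarithms.

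### 1.1 Related Work

**Markov games.** Xie et al. (2020) introduced correlated policies into optimistic self-play, and Liu et al. (2021) improved the leading regret term to $\tilde O(\sqrt{H^2SABT})$. Sample complexity linear in $A+B$ was obtained by Bai, Jin and Yu (2020), Jin et al. (2021) and, with a simulator, Li et al. (2022). The product $AB$ is necessary for reward-free and reward-agnostic learning (Liu et al., 2021; Zhang et al., 2020). For regret, the lower bound of Bai and Jin remains the benchmark (Li et al., 2027, Table 1). Bounded regret in deterministic single-agent problems is studied by Wen and Van Roy (2013).

**Matrix games with noise.** Hait et al. (2026) and Zhang (2026) study the duality gap of the strategies actually played, for which the optimal rate in episode $k$ is $k^{-1/2}$. Abe et al. (2026) prove $\sqrt K$ lower bounds on its sum. Without noise, our rate is $\tilde O(\rho/k)$.

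**Payoff queries.** Approximate equilibria can be found from a small part of the matrix (Grigoriadis and Khachiyan, 1995), while exact ones may require all of it (Fearnley et al., 2015). The latter fact does not lower bound regret, because entries seen during near-optimal play cost almost nothing.

**Techniques.** Our algorithms use several existing ideas:

- implicit mirror steps (Nemirovski, 2004);
- playing the average of a virtual learner (Cutkosky, 2019; Cai et al., 2025);
- log-barriers (Wei and Luo, 2018; Hait et al., 2026);
- cancelling variance with a negative regret term (Agarwal et al., 2017; compare Zhang, 2026);
- growing a restricted game (McMahan et al., 2003).

## 2 Preliminaries

We use the episodic model of Bai and Jin. At step $h\le H$ the players see a state, act simultaneously, and receive a reward $r_h(s,a,b)\in[0,1]$. The learner observes the whole trajectory, and an adversary chooses the initial states $s_1^k$. The game is *deterministic* if every transition is a point mass. Rewards and transitions are unknown.

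Let $V^{\mu,\nu}$ be the expected return of Markov policies $\mu,\nu$. If $(\mu^k,\nu^k)$ is played in episode $k$, then
$$\mathrm{Regret}(K)=\sum_{k\le K}\Big[\max_\mu V^{\mu,\nu^k}(s_1^k)-\min_\nu V^{\mu^k,\nu}(s_1^k)\Big],$$
$$\mathrm{WeakRegret}(K)=\max_\mu\sum_{k\le K}V^{\mu,\nu^k}(s_1^k)-\min_\nu\sum_{k\le K}V^{\mu^k,\nu}(s_1^k).$$
Our algorithms randomize the two players independently. Our lower bounds also allow a joint Markov policy with marginals $\mu^k,\nu^k$. Throughout, $A,B\ge2$ and $D:=A+B\le\rho$. The letters $c,C$ denote positive absolute constants.

### 2.1 One-step games

A one-step game with a fixed initial state is a matrix $M\in[0,1]^{A\times B}$. Playing $z=(x,y)$ reveals one entry $M_{ab}$, with $(a,b)\sim x\times y$. For $u=(x',y')$, let
$$\Gamma(u,z)=x'^\top My-x^\top My'.$$
Then $\Gamma(u,z)=-\Gamma(z,u)$, and the regret of the episode is $\mathrm{gap}(z)=\max_u\Gamma(u,z)$. An index $i$ ranges over both rows and columns.

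## 3 Main Results

We describe the hard game in Section 3.1, state the lower bound in Section 3.2, and match it in Section 3.3.

### 3.1 Description of the hard game

By symmetry, assume $A\ge B$. Let $n$ be the largest power of 4 with $n\le B/8$. Write $n=m\ell$, where $m$ is a power of 4 and $\ell\ge16$, and put $d=\sqrt\ell$.

**Columns.** There are $n$ *probe* columns, split into $m$ consecutive groups of size $\ell$, and $n$ *offset* columns. The remaining columns are idle. For a mixed strategy $\nu$, let $y$ and $\lambda$ be its masses on the probe and offset columns. Let $y_{\ge j}$ be its total mass on groups $j,\dots,m$. Define a target vector by
$$y_b^\star=\theta_j:=2^{-j}/(4\ell)\qquad\text{for } b \text{ in group } j.$$

**Hidden entries.** Let $A'=n\lfloor A/(2n)\rfloor$, and split $A'$ rows into $n$ equal classes. Write $i(a)$ for the class of row $a$. Choose $a_1,\dots,a_m$ uniformly, subject to lying in distinct classes.

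Given these rows, draw $E\in\{\pm1\}^{A'\times n}$ with an independent block for each pair (row, group). Block $(a_j,j)$ is uniform among sign vectors with sum $2d$. Every other block is uniform among those with sum 0.

**Rows.** Any affine function of $(y,\lambda)$ is the payoff of a row. We use the following rows and set all others to zero.

1. *Test rows:* $E_ay-\lambda_{i(a)}$ for $a\le A'$.
2. *Budget row:* $\sum_i\lambda_i-2d\sum_j\theta_j$.
3. *Tail rows:* $y_{\ge1}-\frac14$, and $y_{\ge j+1}-\frac12y_{\ge j}$ for $j<m$.
4. *Pinning rows:* the $2n$ coordinates of $\pm F\phi(y)$. Here $F$ is the $n\times n$ Sylvester–Hadamard matrix, $\phi_b(y)=y_b-\theta_1$ for $b\le\ell$, and $\phi_b(y)=y_b-\frac12y_{b-\ell}$ for $b>\ell$.

The first $\ell$ entries of any row of $F$ sum to $0$ or $\ell$. Hence the entries of the game lie in a known subset of $[-2,2]$ of size at most 25.

The min-player must play $y^\star$ and spend the whole offset budget on the classes of $a_1,\dots,a_m$. Finding $a_j$ takes about $A\ell$ observations of group $j$. Under $y^\star$ this takes about $A/\theta_j$ episodes, each costing about $d\theta_j$, and the tail rows make faster sampling costly. Each of the $m$ groups therefore costs about $A\sqrt\ell$, however small its weight.

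### 3.2 Lower bound for deterministic games

**Theorem 1 (Regret lower bound).** *Let $\min\{A,B\}\ge C$ and $K\ge(HSAB)^2$, and suppose $H=1$ or $S\ge C$. For every algorithm, there are a deterministic game and a fixed sequence of initial states such that, with probability at least $3/5$,*
$$\mathrm{Regret}(K)\ge c\,H^2S\min\{\rho\sqrt{\log K},\ AB\}.$$

The proof is in Appendix A. The bound is $\Omega(H^2SAB)$ once also $K\ge2^{\min\{A,B\}}$.

### 3.3 Optimality of VI-ULCB

In a deterministic game, one visit reveals a reward and a transition exactly. VI-ULCB can therefore use bonus zero at visited tuples $(h,s,a,b)$, keeping the bounds $H$ and $0$ at unvisited ones.

**Proposition 2 (VI-ULCB in deterministic games).** *With probability at least $1-p$, this version of VI-ULCB satisfies, for all $K$,*
$$\mathrm{Regret}(K)\le2H^2SAB+4H\log(1/p).$$

In turn-based games the same proof gives $A+B$ in place of $AB$. Simultaneous moves thus increase the long-run regret by a factor of order $\min\{A,B\}$ at least.

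## 4 A Faster Algorithm for One-Step Games

Theorem 1 reaches $AB$ only for exponentially large $K$. We now show that this is unavoidable in one-step games.

Let $n_i=A$ for rows and $n_i=B$ for columns. For a pair $z$ with positive coordinates, put $\|u\|_z=\sum_iu_i/(n_iz_i)$, so that $\|z\|_z=2$. Call $z$ *$\epsilon$-central* if
$$\Gamma(u,z)\le\epsilon\,(9-\|u\|_z)\qquad\text{for all strategy pairs }u.\tag{1}$$
Thus $z$ is nearly optimal, and its rarely played actions are unprofitable by a large margin. The uniform pair is 1-central. Epoch $j=0,1,\dots$ turns an $\epsilon$-central pair $z^0$, where $\epsilon=2^{-j}$, into an $\epsilon/2$-central one.

**Algorithm 1 (epoch $j$).** Set
$$\iota=C\log\frac{D(j+1)}p,\quad N=\Big\lceil\frac{C\rho\iota^{3/2}}\epsilon\Big\rceil,\quad\eta=\frac1{\rho\sqrt\iota},\quad\gamma=\frac{456\,\eta\rho^2\iota}N.$$
Let $q_i(u)=u_i/(n_iz_i^0)$, $\mathcal U=\{u:\|u\|_{z^0}\le38\}$ and $w_1=q(z^0)$. Write $\mathrm{KL}(q\|w)=\sum_i[q_i\log(q_i/w_i)-q_i+w_i]$.

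1. Play $z^0$ for $N$ episodes. Split $M=M^0+M^1$ into the entries seen so far and the rest. Split $\Gamma=\Gamma^0+\Gamma^1$ accordingly.
2. For $t=1,\dots,N$:
   - Let $z_t=z^0+\frac1{2N}\sum_{s<t}(u_s-z^0)$.
   - Choose $u_t$ that maximizes, over $u\in\mathcal U$,
$$\Gamma^0(u,u_t)+\epsilon\sum_i\frac{\log u_i}{n_i}-\frac\gamma2\sum_i\frac{q_i(u)\,u_i}{z_{t,i}}-\frac1\eta\mathrm{KL}(q(u)\|w_t).$$
   - Put $q_t=q(u_t)$ and $r_{t,i}=u_{t,i}/z_{t,i}$. Play $z_t$ and observe the entry $(a,b)$.
   - Let $\tilde g_t$ be zero except for
$$\tilde g_{t,a}=\frac{Az^0_a}{z_{t,a}}M^1_{ab}\,r_{t,b},\qquad\tilde g_{t,b}=-\frac{Bz^0_b}{z_{t,b}}M^1_{ab}\,r_{t,a}.$$
   - Clip $\tilde g_t$ to $[-1/\eta,1/\eta]$ to get $\hat g_t$. Set $w_{t+1,i}=q_{t,i}e^{\eta\hat g_{t,i}}$.
3. Return $z^1=\frac14z^0+\frac3{4N}\sum_tu_t$.

The objective is strictly concave in $u$, so its maximizer depends continuously on the second argument of $\Gamma^0$. Hence $u_t$ exists by Brouwer's theorem.

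**Theorem 3 (Regret in one-step games).** *With probability at least $1-p$, the pair played in every episode $k$ has gap at most*
$$\frac{C\rho}k\,\log^{3/2}\frac{AB\log_2(2k)}p.$$
*Running one copy per initial state gives $\mathrm{Regret}(K)\le CS\rho\,\iota^{3/2}\log(2K)$, where $\iota=\log(SAB\log_2(2K)/p)$.*

The proof is in Appendix B.

## 5 Separating Regret from Weak Regret

In a matrix game, weak regret depends only on the total play $Z=(X,Y)=\sum_kz^k$. It equals
$$W(Z)=\max_a(MY)_a-\min_b(X^\top M)_b.$$
The learner may therefore read entries first and correct the totals afterwards, provided it has not overused any action. Our algorithm builds a *plan* $Z$ with small $W(Z)$, while reading only about $Z_i$ entries in each row or column $i$.

**Theorem 4 (Weak regret independent of $K$).** *Consider one-step games with a fixed initial state. For every $K$, Algorithm 2 given $K$ satisfies, with probability at least $1-p$,*
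$$\mathrm{WeakRegret}(K)\le C\rho\log^{5/2}(AB/p).$$

**Algorithm 2.** Set $\iota=C\log(D/p)$, $L=C\iota$, $m_0=10DL$ and $\beta(\kappa)=2\sqrt{L\iota/\kappa}$. Let $t_0$ be the least power of 2 with $t_0\ge D^2m_0\rho$.

*Warm start.* Run Algorithm 1 until it returns a $1/t_0$-central pair $z^0$. Let $K'$ be the number of remaining episodes, and put $t^\star=K'/8-D\iota^2-D$. If $t^\star\le t_0$, use Algorithm 1 for all $K$ episodes.

*State.* The plan starts as $Z=t_0z^0$. Its *duration* is the total mass of either player. An action is initially *active* if $Z_i\ge D$.

- Each active action has a score $v_i$, initially 0.
- Each inactive action has a level $\kappa_i$, initially 1.
- Every action has a cap $\omega_i$, initially $1/D$.

Let $\Phi_1=\rho\log\sum_ae^{v_a/\rho}$, summed over active rows, and define $\Phi_2$ likewise for columns. Let $u=(x,y)$ be the pair supported on active actions with weights proportional to $e^{v_i/\rho}$.

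To *read* an entry is to play that pure pair, unless the entry is already known. Every entry whose row and column are both active is read.

*Moves.* Until the duration is at least $t^\star$, make the first applicable move below, breaking ties in a fixed order. Abort after $m_0$ moves, or if $\|\omega\|_1>L$.

1. **Cap.** If $u_i>\omega_i$, double $\omega_i$ and subtract $\rho\log2$ from $v_i$.
2. **Promote.** Test each inactive row $a$, of level $\kappa$, as follows.
   - The row holds independent uniform variables $U_b\in[0,1]$, redrawn whenever its level changes. Let $\pi_b=\min\{1,\kappa\omega_b/L\}$.
   - Estimate $(My)_a$ by $\sum_{b\text{ active}}y_bM_{ab}\mathbf 1\{U_b\le\pi_b\}/\pi_b$, clipped to $[0,1]$. This estimates the *slack* $s_a(u)=x^\top My-(My)_a$.

   If the estimated slack is at most $2\beta(\kappa)$, promote $a$:
   - Add $\kappa(e_a,y)$ to $Z$. Add $\kappa(My)_{a'}$ to the score of each active row $a'$.
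   - For each active column $b$, independently with probability $\kappa/B$, read $M_{ab}$ and subtract $BM_{ab}$ from $v_b$.
   - Double $\kappa_a$. If it now exceeds $B$, activate $a$ with score $\Phi_1-\rho\log D$.

   Columns are treated symmetrically, with payoffs negated, $A$ in place of $B$, and $s_b(u)=(x^\top M)_b-x^\top My$.
3. **Advance.** For $\tau\ge0$, let $u'=(x',y')$ solve
$$x'_a\propto x_ae^{\tau(My')_a/\rho},\qquad y'_b\propto y_be^{-\tau(x'^\top M)_b/\rho}.$$
   This is the unique saddle point of an entropy-regularized game, and it is continuous in $\tau$. Increase $\tau$ until $\mathrm{KL}(u'\|u)=1/(4D)$ or the duration would reach $t^\star$. Add $\tau u'$ to $Z$. Add $\tau(My')_a$ and $-\tau(x'^\top M)_b$ to the active scores.

*Completion.* Let $t$ be the final duration, and let $\tilde Z=8Z+(K'-8t)z^{\rm unif}$, where $z^{\rm unif}$ is the uniform pair. In all remaining episodes, play the pair that brings the total play since the warm start to $\tilde Z$.

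Appendix C proves Theorem 4 and the following consequence.

**Corollary 5 (Separation).** *Let $\min\{A,B\}\ge C$. Consider bounds that do not depend on $K$ and that, for every $K$, some algorithm attains with probability at least $2/3$ on every $A\times B$ matrix game. The best such bound is $\Theta(AB)$ for regret. For weak regret it lies between $c\rho$ and $C\rho\log^{5/2}(AB)$.*

The separation concerns high-probability bounds, as in Bai and Jin. Theorem 4 does not bound expected weak regret uniformly in $K$.

## 6 Conclusion

In deterministic games, the long-run regret of VI-ULCB cannot be improved by more than a constant. In one-step games, $AB$ can be reduced to $\sqrt{AB(A+B)}$, up to logarithms, by limiting the number of episodes or by passing to weak regret.

Two questions remain. Our bounds on one-step regret leave a gap between $\sqrt{\log K}$ and $\log K$. We also do not know whether Theorems 3 and 4 extend to longer horizons.

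## A Proofs for Section 3

All three appendices use the following consequence of Ville's inequality and the bound $e^x\le1+x+x^2$ on $[-1,1]$. Let $X_s$ be adapted with $|X_s|\le R$, and let $\mathbb E_s$ denote expectation given the past. With probability at least $1-e^{-\iota}$, for all $t$,
$$\sum_{s\le t}X_s\le\sum_{s\le t}\mathbb E_sX_s+\frac1R\sum_{s\le t}\mathbb E_sX_s^2+R\iota.\tag{2}$$

### A.1 Proof of Theorem 1

Let $g(\nu)$ be the largest row payoff against $\nu$ in the game of Section 3.1, and let $\delta=y-y^\star$.

**Lemma 6.** *The game has value 0. For every $\nu$,*
$$\|\delta\|_2\le2g(\nu),\qquad y_{\ge j}\le2^{-j-1}+2g(\nu).$$

*Proof.* The pinning rows give $g\ge\|F\phi(y)\|_\infty\ge\|\phi(y)\|_2$. The vector $\phi(y)$ is $\delta$ minus half of a shift of $\delta$, so $\|\phi(y)\|_2\ge\|\delta\|_2/2$. In particular, $g\ge0$. The second inequality follows from the tail rows by induction on $j$.

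Now take $y=y^\star$, $\lambda_{i(a_j)}=2d\theta_j$, and all other offsets zero. The total mass is below 1 and every row is nonpositive, so the value is 0. ∎

**Lemma 7.** *There are constants $c_1,c_2\in(0,1)$ with the following property. Fix $j$. Suppose a learner reads entries adaptively, $Q$ of them in columns of group $j$, and outputs $\nu$. Then*
$$\Pr\big[g(\nu)<c_1d\theta_j\ \text{ and }\ Q\le c_2A'\ell\big]\le1/10.$$

*Proof.* By stopping the learner, we may assume that $Q\le c_2A'\ell$ always. Condition on $a_l$ for all $l\ne j$. Call the classes containing none of these rows *free*. There are at least $n/2$ free classes, and $a_j$ is uniform on their union $\mathcal C$. Let $P_a$ be the law given $a_j=a$, and let $P_0$ be the law in which all blocks of group $j$ have sum zero.

*Change of measure.* Suppose an event is decided by adaptively reading at most $\ell/4$ entries of block $(a,j)$, and any entries outside it. Under $P_0$, each new entry of the block is $+1$ with conditional probability in $[1/3,2/3]$. Under $P_a$ this probability is larger by at most $4d/(3\ell)$. Each read therefore has conditional $\chi^2$-divergence at most $8/\ell$. The likelihood ratio has second moment at most $(1+8/\ell)^{\ell/4}\le e^2$. By Cauchy–Schwarz,
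$$P_a(\text{event})\le e\sqrt{P_0(\text{event})}.\tag{3}$$

*Bad events.* Let $\Lambda\ge1$ be a large constant, and let $\bar\lambda$ be the average of $\lambda$ over free classes. Partition the probe columns into nine sets: eight equal parts of group $j$, and everything else. For $a\in\mathcal C$, consider these events.

1. The learner reads more than $\ell/8$ entries of block $(a,j)$.
2. $\lambda_{i(a)}>\Lambda\bar\lambda$.
3. $|\sum_{b\in I}E_{ab}\delta_b|>\Lambda\|\delta\|_2$, for a given set $I$ among the nine.

Averaged over $a\in\mathcal C$, their $P_0$-probabilities are at most $16c_2$, $1/\Lambda$ and $\mathbb E_0\|E_{\mathcal C}\|_{\rm op}^2/(|\mathcal C|\Lambda^2)$ respectively. Here $E_{\mathcal C}$ is the submatrix with rows in $\mathcal C$.

A zero-sum block can be generated by pairing its coordinates at random and giving each pair opposite random signs. Hence $\mathbb E_0e^{E_av}\le e^{\|v\|_2^2}$ for all $v$. The rows are independent, so a union bound over $1/4$-nets of the two unit spheres gives $\mathbb E_0\|E_{\mathcal C}\|_{\rm op}^2\le C(|\mathcal C|+n)$. The third average is thus at most $C/\Lambda^2$.

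Event 1 is decided within $\ell/8$ reads of the block. On its complement, each other event needs at most $\ell/8$ further reads. By (3) and Jensen's inequality, some bad event occurs at $a=a_j$ with probability at most $C(\sqrt{c_2}+\Lambda^{-1/2})$.

Next consider the vector $\sum_{l\ne j}E_{a_l}$. Each coordinate has variance at most $m$ and mean in $[0,1]$. Its expected squared norm is at most $n(m+1)\le n^2$, so its norm is at most $\Lambda n$ except with probability $\Lambda^{-2}$. Choose $\Lambda$ and $c_2$ so that all these probabilities sum to at most $1/10$.

*Outside the bad events.* For $l\ne j$, test row $a_l$ gives $\lambda_{i(a_l)}\ge2d\theta_l+E_{a_l}\delta-g$. Subtract these inequalities from the one given by the budget row. By Lemma 6, the free classes receive total offset at most $2d\theta_j+mg+2\Lambda ng$. Hence
$$\bar\lambda\le4d\theta_j/n+6\Lambda g.$$
Test row $a_j$ now gives
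$$g\ge2d\theta_j-18\Lambda g-\Lambda\bar\lambda.$$
Since $B\ge C$, we may assume $n\ge4\Lambda$. Then $g\ge d\theta_j/(1+18\Lambda+6\Lambda^2)$. ∎

*Proof of Theorem 1.* Let $m$ be the largest power of 4 with $m\le\min\{n/16,\frac12\log_2K\}$.

*The Markov game.* Suppose $H\ge4$. Let $H'=\lfloor H/2\rfloor$ and $S'=\lfloor(S-25)/2\rfloor$. Each of $S'$ initial states starts its own chain of waiting states. At each step $h\le H'$, the max-player either waits or enters a copy of the matrix game placed at step $h+1$. Entering is forced at $h=H'$. The $S'H'$ copies are independent.

An entry with value $e$ leads to an absorbing state labelled $e$, which pays $(e+2)/4$ at every step after $H'+1$. There are no other rewards. The return is $\sigma(e+2)$, where $\sigma=(H-H'-1)/4$.

If $H<4$, take $H'=1$, $S'=S$ and $\sigma=1/4$, and let each initial state be a copy that pays $(e+2)/4$ directly. In both cases $\sigma S'H'\ge cH^2S$.

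By Lemma 6 the Markov game has value $2\sigma$. The regret of an episode is therefore at least $\sigma$ times the largest value of $g$ among the copies reachable from its initial state.

*Phases.* A *round* consists of one episode from each initial state. Let $\tau=\lfloor c_2H'A'\ell/10\rfloor$, and let phase $j\le m$ last $\tau2^j$ rounds. The phases use at most $HSAB\,2^m\le K$ episodes.

Call a copy *cheap* in a round of phase $j$ if $g<c_1d\theta_j$ there, under the policy used from its initial state. Choose a copy, a phase and a round of that phase uniformly. Let $f$ be the probability, over this choice alone, that the copy is cheap. Bounding the maximum over copies by their average gives
$$\mathrm{Regret}(K)\ge2R_0(1-f),\qquad R_0:=\frac{c_1\sigma S'm\tau d}{8\ell}.$$
Let $\mathcal E$ be the event that $\mathrm{Regret}(K)<R_0$. On $\mathcal E$ we have $f>1/2$.

*Counting observations.* Let $Q_{\alpha j}$ count the plays of group $j$ in copy $\alpha$ up to the end of phase $j$. Then $\sum_{\alpha,j}Q_{\alpha j}$ counts the episodes whose column lies in a group with index at least the current phase. In phase $j$, given the past and the copy entered, this has probability at most $2^{-j-1}+2g$ by Lemma 6.

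On $\mathcal E$, the values of $g$ at the entered copies sum to less than $R_0/\sigma$. Stop counting just before this sum would exceed $R_0/\sigma$, which is determined before the column is drawn. We get
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{\alpha,j}Q_{\alpha j}\Big]\le\frac{S'm\tau}2+\frac{2R_0}\sigma\le S'm\tau\le\frac{c_2A'\ell}{10}\,S'H'm.$$
By Markov's inequality, $\Pr[\mathcal E,\ Q_{\alpha j}>c_2A'\ell]$ is at most $1/10$ on average over $(\alpha,j)$.

Apply Lemma 7 to each copy, treating the other copies as part of the learner's randomness. This gives $\mathbb E[f\mathbf 1_{\mathcal E}]\le1/5$, so $\Pr[\mathcal E]\le2/5$. The same bound holds for some fixed game in the support. Finally,
$$R_0\ge cH^2SA\,md=cH^2SA\sqrt{mn},$$
which is the claimed bound by the choice of $m$ and $n$. ∎

### A.2 Proof of Proposition 2

The empirical model is exact at visited tuples, and the bounds $H$ and $0$ are valid elsewhere. At each state, VI-ULCB plays a Nash equilibrium of $(Q^{\rm up},Q^{\rm low})$. Backward induction, as in Bai and Jin, therefore gives $V^{\rm up}\ge\max_\mu V^{\mu,\nu^k}$ and $V^{\rm low}\le\min_\nu V^{\mu^k,\nu}$.

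The difference $V^{\rm up}-V^{\rm low}$ is the expectation of $Q^{\rm up}-Q^{\rm low}$ under the played policies. At a visited tuple, $Q^{\rm up}-Q^{\rm low}$ is at most the value difference at the next state. Hence the regret of episode $k$ is at most $Hp_k$, where $p_k$ is the conditional probability of visiting a new tuple.

At most $HSAB$ episodes visit a new tuple. Applying (2) to the negated indicators of these episodes, with $R=2$, gives $\sum_kp_k\le2HSAB+4\log(1/p)$. ∎

## B Proofs for Section 4

**Lemma 8.** *Suppose $z^0$ is $\epsilon$-central. With probability at least $1-(AB+D+1)e^{-\iota}$, every pair played in the epoch has gap at most $11\epsilon$, and $z^1$ is $\epsilon/2$-central.*

*Proof.* Except with probability $ABe^{-\iota}$, step 1 reveals every entry with $z^0_az^0_b\ge\iota/N$. Assume that it does. Put $\chi_t=\langle q_t,r_t\rangle$. Let $u\in\mathcal U$ and $q=q(u)$, so that $\|q\|_1\le38$.

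*Known entries.* First-order optimality of $u_t$ and the three-point identity for KL give
$$\Gamma^0(u,u_t)+\epsilon(\|u\|_{u_t}-2)\le\gamma\langle q,r_t\rangle-\gamma\chi_t+\frac{\mathrm{KL}(q\|w_t)-\mathrm{KL}(q\|q_t)}\eta.\tag{4}$$

*Unknown entries.* The mean $g_t=\mathbb E_t\tilde g_t$ satisfies $\langle g_t,q\rangle=\Gamma^1(u,u_t)$, and in particular $\langle g_t,q_t\rangle=0$. Since $z_t\ge z^0/2$,
$$\mathbb E_t\tilde g_{t,a}^2\le2A^2B\sum_bz^0_az^0_b(M^1_{ab})^2q_{t,b}r_{t,b}\le V_t:=\frac{2\rho^2\iota\chi_t}N.$$
The same bound holds for columns. Clipping changes each mean by at most $\eta V_t$.

Let $\xi_t=\eta^{-1}\sum_iq_{t,i}(e^{\eta\hat g_{t,i}}-1)$. Then $|\xi_t|\le76/\eta$, $\mathbb E_t\xi_t\le76\eta V_t$ and $\mathbb E_t\xi_t^2\le76^2V_t$. By the definition of $w_{t+1}$,
$$\langle\hat g_t,q\rangle-\xi_t=\frac{\mathrm{KL}(q\|q_t)-\mathrm{KL}(q\|w_{t+1})}\eta.$$
Apply (2) to $\xi_t$ and to each $-\hat g_{t,i}$. Simultaneously for all $t\le N$ and $u\in\mathcal U$,
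$$\sum_{s\le t}\Gamma^1(u,u_s)\le\sum_{s\le t}\frac{\mathrm{KL}(q\|q_s)-\mathrm{KL}(q\|w_{s+1})}\eta+228\eta\sum_{s\le t}V_s+\frac{114\iota}\eta.\tag{5}$$

*Combining the two bounds.* Sum (4) and add (5). The divergences telescope, and $\mathrm{KL}(q\|w_1)\le C\iota$. The variance terms cancel because $228\eta V_s=\gamma\chi_s$.

To bound the terms $\langle q,r_s\rangle$, let $\bar z_s=z^0+N^{-1}\sum_{s'<s}u_{s'}$. Then $\bar z_s\le2z_s$ and $u_{s,i}\le38Dz^0_i\le N\bar z_{s,i}$. Therefore
$$\sum_{s\le N}r_{s,i}\le4N\log\frac{\bar z_{N+1,i}}{z^0_i}\le4N\log(1+38D).$$
The combined right-hand side is at most $C\rho\iota^{3/2}$, which is at most $\epsilon N$ by the choice of $N$. Hence the affine function
$$F_t(u)=\frac1N\sum_{s\le t}\big[\Gamma(u,u_s)+\epsilon\|u\|_{u_s}\big]$$
is at most $3\epsilon$ on $\mathcal U$.

*Pairs outside $\mathcal U$.* By (1) and antisymmetry, $F_t(z^0)\ge-9\epsilon$. If $u\notin\mathcal U$, the mixture of $z^0$ and $u$ with weight $36/(\|u\|_{z^0}-2)$ on $u$ lies in $\mathcal U$. It follows that for every pair $u$,
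$$F_t(u)\le3\epsilon+\epsilon\|u\|_{z^0}/3.\tag{6}$$

The pair $z_t$ puts weight at least $1/2$ on $z^0$. By (1) and (6),
$$\Gamma(u,z_t)\le9\epsilon-\tfrac12\epsilon\|u\|_{z^0}+\tfrac12F_{t-1}(u)\le11\epsilon.$$
Finally, convexity of $1/x$ gives $N^{-1}\sum_s\|u\|_{u_s}\ge\frac34\|u\|_{z^1}$. Thus
$$\Gamma(u,z^1)\le\tfrac\epsilon4(9-\|u\|_{z^0})+\tfrac34F_N(u)-\tfrac{9\epsilon}{16}\|u\|_{z^1}\le\tfrac\epsilon2(9-\|u\|_{z^1}).\qquad∎$$

*Proof of Theorem 3.* The failure probabilities of all epochs sum to at most $p$. Suppose episode $k$ lies in epoch $j$, whose logarithmic factor is $\iota$. Then $2^j\le k\le C\rho\iota^{3/2}2^j$, and the gap is at most $11\cdot2^{-j}$. This is the first claim. For the second, use confidence $p/S$ at each state and sum over episodes. ∎

## C Proofs for Section 5

We assume that the warm start succeeds. Let $\Phi=\Phi_1+\Phi_2$. Let $G_a=(M(Y-t_0y^0))_a$ and $G_b=-((X-t_0x^0)^\top M)_b$ be the true payoffs against the part of the plan added by moves.

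**Lemma 9.** *With probability at least $1-p/2$, the following hold until the algorithm stops or aborts.*

1. *Every test at level $\kappa$ has error at most $\beta(\kappa)$.*
2. *After the warm start, at most $8(Z_i+\iota^2)$ entries are read in row or column $i$.*
3. *For each active action, the accumulated sampling error in its score is at most $\rho(2+\iota)$.*
4. *Promotions and activations change $\Phi$ by a total of at most $C\rho(\iota+\sqrt{L\iota})$.*

*Proof.* (1) Fix an action and a level $\kappa$. Consider the modified run in which this action always passes its test at this level. That run is independent of the corresponding variables $U_b$. It agrees with the real run until the action is promoted from level $\kappa$, so it suffices to check its at most $m_0$ tests.

At a test we have $u\le\omega$. The random terms of the estimate are therefore at most $L/\kappa$, and their second moments sum to at most $L/\kappa$. If $\kappa\ge L\iota$, apply (2) with both signs and $R=\sqrt{L/(\kappa\iota)}$. Otherwise $\beta(\kappa)>1$ and clipping suffices.

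(2) An active row has $Z_a\ge B$, and an active column has $Z_b\ge A$, so the claim holds for them. An inactive action is read only in its own tests and promotions.

At level $\kappa$, the sets read by successive tests are nested. In the modified run each has expected size at most $\kappa$, since $\|\omega\|_1\le L$. A promotion also reads at most $\kappa$ entries in expectation. By (2), each of these sizes is at most $2\kappa+\iota$. Sum over levels and use $Z_i\ge\kappa_i-1$.

(3) A row promotion at level $\kappa$ changes a column score by at most $B\le\rho$, with second moment at most $\kappa B$. Its mean is the true payoff. The quantities $\kappa B$ over row promotions and $\kappa A$ over column promotions sum to at most $2\rho^2$. Apply (2) with both signs and $R=\rho$.

(4) For the score updates in a promotion of row $a$, the bound $e^x\le1+x+x^2$ gives
$$\mathbb E\,e^{\Delta\Phi/\rho}\le\exp\Big(\frac{\kappa s_a(u)}\rho+\frac{2\kappa B}{\rho^2}\Big).$$
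Columns are symmetric. By Ville's inequality, the total change is at most $\sum\kappa s_i(u)+\rho(4+\iota)$.

By (1), a promoted action has $s_i(u)\le3\beta(\kappa)$. Levels double, so
$$\sum\kappa s_i(u)\le C\sqrt{L\iota}\,(A\sqrt B+B\sqrt A)\le C\rho\sqrt{L\iota}.$$
Each of the at most $D$ activations adds at most $\rho/D$.

There are $\mathrm{poly}(D,\iota)$ events in all, so a union bound finishes the proof. ∎

**Lemma 10.** *On the event of Lemma 9, the algorithm does not abort, and the final plan has $W(Z)\le C\rho\iota$.*

*Proof.* A cap move lowers $\Phi$ by at least $\rho u_i/2$, which is at least $\rho/2$ times the increase in $\omega_i$. In an advance,
$$\Delta\Phi_1=\tau x'^\top My'-\rho\,\mathrm{KL}(x'\|x),\qquad\Delta\Phi_2=-\tau x'^\top My'-\rho\,\mathrm{KL}(y'\|y).\tag{7}$$
So no advance raises $\Phi$, and each one except possibly the last lowers it by $\rho/(4D)$.

*Inactive actions.* We claim that each move raises $G_a-\Phi_1$ by at most $\rho$ for an inactive row $a$, and likewise $G_b-\Phi_2$ for an inactive column. For caps and promotions this follows from $\kappa\le D\le\rho$ and $M\in[0,1]^{A\times B}$.

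Before an advance every test has passed, so $s_i(u)\ge\beta(\kappa_i)\ge D^{-1/2}$. Pinsker's inequality gives $\|u'-u\|_1\le D^{-1/2}$. The slack is 1-Lipschitz in this norm, so $s_i(u')\ge0$. The claim follows from (7).

*Comparing $W$ with $\Phi$.* Initially $G_a=0\le\Phi_1$. Thus $G_a\le\Phi_1+m_0\rho$ for as long as $a$ is inactive.

Once $a$ is active, its score follows the increments of $G_a$, apart from sampling error and cap penalties. The penalties total at most $\rho\log(2D)$, since $\omega_a\le2$. As $v_a\le\Phi_1$, at all times
$$G_a\le\Phi_1+C\rho\iota+m_0\rho\,\mathbf 1\{a\text{ was initially inactive}\}.$$
Applying (1) to the pair $(e_a,y^0)$ gives
$$t_0\big[(My^0)_a-x^{0\top}My^0\big]\le9-\frac1{Ax^0_a}.$$
For an initially inactive row, $1/(Ax_a^0)\ge t_0/D^2\ge m_0\rho$, which cancels the indicator term. Columns are symmetric. Adding the two bounds,
$$0\le W(Z)\le\Phi+C\rho\iota.\tag{8}$$

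*No abort.* Initially $\Phi\le2\rho\log D$. By (8) and Lemma 9(4), caps and advances lower $\Phi$ by at most $C\rho(\iota+\sqrt{L\iota})$ in total, with $C$ independent of $L$. This is at most $\rho L/4$ when $L/\iota$ is a large enough constant.

Hence $\|\omega\|_1\le1+L/2\le L$, and there are at most $DL+1$ advances. There are at most $2D\log_2(2D)$ caps and promotions. The total is less than $m_0$, so the algorithm does not abort. Finally, $\Phi\le C\rho\iota$ by Lemma 9(4), and (8) bounds $W(Z)$. ∎

*Proof of Theorem 4.* If $t^\star\le t_0$, then $K\le\mathrm{poly}(D,\iota)$ and Theorem 3 suffices. Otherwise the warm start has $O(\iota)$ epochs and regret $O(\rho\iota^{5/2})$.

The final duration lies in $[t^\star,t^\star+D]$, so $8D\iota^2\le K'-8t\le8D(\iota^2+1)$. Thus $\tilde Z_i\ge8(Z_i+\iota^2)$, and the completion is feasible by Lemma 9(2). The function $W$ is subadditive and positively homogeneous, so
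$$\mathrm{WeakRegret}(K)\le C\rho\iota^{5/2}+8W(Z)+8D(\iota^2+1)\le C\rho\iota^{5/2}.\qquad∎$$

*Proof of Corollary 5.* The statement for regret follows from Theorem 1 and Proposition 2. The upper bound for weak regret is Theorem 4.

For the lower bound, use the game of Section 3.1 with $m=1$, rescaled to $[0,1]$, and take $K=\lfloor c_2A'n\rfloor$. Let $\bar\nu$ be the min-player's average strategy. By Lemma 6, $\mathrm{WeakRegret}(K)\ge Kg(\bar\nu)/4$. By Lemma 7, with probability at least $9/10$ this is at least
$$\frac{c_1Kd\theta_1}4\ge cA\sqrt B\ge c\rho/2.\qquad∎$$
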